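\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ic}[1]{[\![#1]\!]}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dnorm}[1]{\lVert #1\rVert_{\star}}
\newcommand{\tn}[2]{\lVert #1\rVert^{\mathrm{tn}}_{(#2)}}
\newcommand{\sn}[2]{\lVert #1\rVert^{\star\mathrm{sn}}_{(#2)}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{A Direct Proof that Generalized Top-$k$ Norms\\
  Detect the $\ell_0$ Pseudonorm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The $\ell_0$~pseudonorm of a vector of~$\RR^d$ is the size of its support.
  Chancelier and De Lara proved that, for an orthant-strictly monotonic source
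  norm, the generalized top-$k$ norms of a vector~$x$ reach their final value
  precisely at $k=\ell_0(x)$. We derive this theorem from the definitions in a
  few lines, with no auxiliary result, by comparing each coordinate projection
  of~$x$ with~$x$ itself. The argument also identifies the exact assumptions:
  the nonstrict half of the theorem holds for every source norm, and the strict
  half holds only for orthant-strictly monotonic ones. We add a short proof of
  the companion result on generalized $k$-support norms.
\end{abstract}

\section{Introduction}

Sparsity of a vector $x\in\RR^d$ is measured by the size $\ell_0(x)$ of its
support, known as the \emph{$\ell_0$~pseudonorm}. One way to handle the nonconvex
constraint $\ell_0(x)\le k$ is to write it as the vanishing of a difference of
two norms. Gotoh, Takeda and Tono did so with the $\ell_1$~norm and the sum of
the $k$ largest absolute values of the components \cite[Theorem~1]{GTT}; see
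\cite[Proposition~1]{TTG} for other sums, including the squared Euclidean norm.
Chancelier and De Lara~\cite{CDL} then attached \emph{generalized top-$k$ norms}
to an arbitrary source norm. Their main result \cite[Proposition~18]{CDL} says
that these norms form an increasingly graded sequence if the source norm is
orthant-monotonic, and a strictly increasingly graded one if it is
orthant-strictly monotonic. The strict statement also appears in
\cite[Proposition~15]{CDL-SVVA}. We know of no other proofs at this level of
generality.

The proof in~\cite{CDL} has three ingredients. First, the top-$d$ norm is
identified with the source norm \cite[Proposition~13]{CDL}, by way of
characterizations of orthant-monotonicity drawn from~\cite{MS}. Second, strict
growth of the norm along nested coordinate subspaces is obtained through strict
Birkhoff orthogonality \cite[Proposition~6]{CDL}. Third, each top-$k$ norm is
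compared with the next one, by rewriting the supremum that defines it and
enlarging the index sets.

Our proof uses none of the three. We compare the top-$k$ norm directly with the
top-$d$ norm. If $k\ge\ell_0(x)$, the two are maxima over the same set of
vectors. If $k<\ell_0(x)$, every candidate in the first maximum has lost a
nonzero component of~$x$, and so is shorter than~$x$. For the $\ell_1$ and
Euclidean norms, this is the elementary reason behind the results
of~\cite{GTT,TTG}; our point is that it suffices in general, with no need for
additivity or sorting. As by-products, we remove the assumption from the
nonstrict half of the theorem, and we remove the assumption on the dual norm
from the converse given in \cite[Proposition~19]{CDL}.

We proceed in two sections. Sect.~\ref{sec:norms} collects the definitions of
the norms involved. Sect.~\ref{sec:graded} contains the proof of the main result
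(Proposition~\ref{pr:main}), followed by its converse, its counterpart for
generalized $k$-support norms, and the resulting formulas for the
$\ell_0$~pseudonorm.

\section{Orthant-monotonicity and norms built from a source norm}
\label{sec:norms}

We fix notation in~\S\ref{ss:background}, state the monotonicity assumptions
in~\S\ref{ss:orthant}, and define the two sequences of norms in~\S\ref{ss:top}.

\subsection{Background on vectors and norms}
\label{ss:background}

Let $d\ge1$, let $\scal{\cdot}{\cdot}$ be the usual scalar product on~$\RR^d$,
and write $\ic{j,k}=\{j,\ldots,k\}$. The letters $J$, $K$, $L$ stand for subsets
of~$\ic{1,d}$, and $|K|$ is the cardinality of~$K$. For $x\in\RR^d$, we set
\[
  \supp(x)=\{i\in\ic{1,d} : x_i\ne0\},\qquad \ell_0(x)=|\supp(x)| .
\]
The \emph{coordinate projection} $x_K$ has components $x_i$ for $i\in K$, and $0$
for $i\notin K$.

Throughout, $\norm{\cdot}$ is a norm on~$\RR^d$, called the \emph{source norm}.
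Its \emph{dual norm} is $\dnorm{y}=\max_{\norm{x}=1}\scal{x}{y}$. A normed space
is \emph{strictly convex} if every point of its unit sphere is an extreme point
of its unit ball.

\subsection{Orthant-monotonic and orthant-strictly monotonic norms}
\label{ss:orthant}

For $u,x\in\RR^d$, we write $u\circ x\ge0$ if $u_ix_i\ge0$ for all~$i$, and
$|u|\le|x|$ if $|u_i|\le|x_i|$ for all~$i$. We write $|u|<|x|$ if $|u|\le|x|$ and
$|u_i|<|x_i|$ for at least one~$i$.

\begin{definition}
  \label{de:orthant}
  The norm $\norm{\cdot}$ is
  \begin{itemize}
  \item \emph{orthant-monotonic}~\cite{Gries} if $\norm{u}\le\norm{x}$ whenever
    $|u|\le|x|$ and $u\circ x\ge0$;
  \item \emph{orthant-strictly monotonic} \cite[Definition~5]{CDL} if
    $\norm{u}<\norm{x}$ whenever $|u|<|x|$ and $u\circ x\ge0$.
  \end{itemize}
\end{definition}

For instance, the $\ell_p$~norm is orthant-strictly monotonic for
$1\le p<\infty$.

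\subsection{Generalized top-$k$ and $k$-support norms}
\label{ss:top}

\begin{definition}[{\cite[Definition~9]{CDL}}]
  For $k\in\ic{1,d}$, the \emph{generalized top-$k$ norm} is
  \begin{equation}
    \tn{x}{k}=\max_{|K|\le k}\norm{x_K},\qquad x\in\RR^d,
    \label{eq:top}
  \end{equation}
  and the \emph{generalized $k$-support norm} is its dual norm,
  \begin{equation}
    \sn{y}{k}=\max\bigl\{\scal{x}{y} : \tn{x}{k}\le1\bigr\},\qquad y\in\RR^d .
    \label{eq:support}
  \end{equation}
\end{definition}

Formula~\eqref{eq:top} does define a norm, being a finite maximum of seminorms
that vanish simultaneously only at~$0$. It is nondecreasing in~$k$, so that
\eqref{eq:support} is nonincreasing in~$k$. We also allow $k=0$
in~\eqref{eq:top}, which gives $\tn{x}{0}=0$. For the Euclidean source norm,
\eqref{eq:support} is the $k$-support norm of~\cite{AFS}.

\section{The $\ell_0$ pseudonorm and graded sequences of norms}
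\label{sec:graded}

After recalling graded sequences in~\S\ref{ss:definition}, we prove the main
result in~\S\ref{ss:main}. The remaining subsections are complements, on which
that proof does not depend: the converse in~\S\ref{ss:converse}, generalized
$k$-support norms in~\S\ref{ss:support}, and level sets in~\S\ref{ss:DC}.

\subsection{Definition of graded sequences}
\label{ss:definition}

\begin{definition}[{\cite[Definition~17]{CDL}}]
  A nondecreasing sequence $N_1\le\cdots\le N_d$ of norms on~$\RR^d$ is
  \emph{increasingly graded} (with respect to~$\ell_0$) if, for all $x\in\RR^d$
  and $k\in\ic{1,d}$,
  \begin{equation}
    \ell_0(x)\le k\implies N_k(x)=N_d(x) .
    \label{eq:graded}
  \end{equation}
  It is \emph{strictly increasingly graded} if \eqref{eq:graded} is always an
  equivalence. For a nonincreasing sequence, the same conditions define
  \emph{decreasingly graded} and \emph{strictly decreasingly graded}.
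\end{definition}

By monotonicity, the indices $k$ with $N_k(x)=N_d(x)$ form an interval
$\ic{s(x),d}$. Hence graded means that $s(x)\le\ell_0(x)$ for all $x\ne0$, and
strictly graded means that $s(x)=\ell_0(x)$ for all $x\ne0$. This gives the
other formulations listed in~\cite{CDL}.

\subsection{Generalized top-$k$ norms are increasingly graded}
\label{ss:main}

The next statement is \cite[Proposition~18]{CDL}, except that its first item no
longer assumes orthant-monotonicity.

\begin{proposition}[Main result]
  \label{pr:main}
  \quad
  \begin{enumerate}
  \item \label{it:graded}
    For every source norm, the sequence of generalized top-$k$ norms is
    increasingly graded:
    \[
      \ell_0(x)\le k\implies\tn{x}{k}=\tn{x}{d},
      \qquad\forall x\in\RR^d,\ \forall k\in\ic{0,d}.
    \]
  \item \label{it:strict}
    For an orthant-strictly monotonic source norm, it is strictly increasingly
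    graded:
    \[
      \ell_0(x)\le k\iff\tn{x}{k}=\tn{x}{d},
      \qquad\forall x\in\RR^d,\ \forall k\in\ic{0,d}.
    \]
  \end{enumerate}
\end{proposition}

\begin{proof}
  $\bullet$ Let $\ell_0(x)\le k$. For every~$K$, we have $x_K=x_{K\cap\supp(x)}$
  and $|K\cap\supp(x)|\le k$. So $\tn{x}{k}$ and $\tn{x}{d}$ are maxima over the
  same vectors, and Item~\ref{it:graded} follows.
  \medskip

  \noindent$\bullet$ Let the source norm be orthant-strictly monotonic. The
  $i$th component of~$x_K$ is $x_i$ or~$0$, so $x_K\circ x\ge0$, and $|x_K|<|x|$
  unless $x_K=x$. Thus, by Definition~\ref{de:orthant},
  \begin{equation}
    x_K\ne x\implies\norm{x_K}<\norm{x} .
    \label{eq:shorter}
  \end{equation}
  If $\ell_0(x)>k$, then $x_K\ne x$ for each of the finitely many $K$ with
  $|K|\le k$, whence
  \[
    \tn{x}{k}<\norm{x}=\norm{x_{\ic{1,d}}}\le\tn{x}{d} .
  \]
  Together with Item~\ref{it:graded}, this is Item~\ref{it:strict}.
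\end{proof}

The proof in~\cite{CDL} shows along the way that the sequence increases strictly
at every step before it becomes constant. To lose nothing, we recover this as
well, borrowing from~\cite{CDL} the idea of adding one index.

\begin{corollary}
  \label{co:chain}
  Let the source norm be orthant-strictly monotonic, let $x\ne0$ and
  $l=\ell_0(x)$. Then
  \[
    0=\tn{x}{0}<\cdots<\tn{x}{l}=\cdots=\tn{x}{d}=\norm{x} .
  \]
\end{corollary}

\begin{proof}
  The equalities on the right follow from Item~\ref{it:graded} of
  Proposition~\ref{pr:main} and from~\eqref{eq:shorter}. For $k<l$, take $K$
  attaining the maximum in~\eqref{eq:top}, and $j\in\supp(x)\setminus K$.
  Applying~\eqref{eq:shorter} to the vector $x_{K\cup\{j\}}$ gives
  $\tn{x}{k}=\norm{x_K}<\norm{x_{K\cup\{j\}}}\le\tn{x}{k+1}$.
\end{proof}

\subsection{Orthant-strict monotonicity is necessary}
\label{ss:converse}

The following converse is proved in \cite[Proposition~19]{CDL} when the dual
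norm is orthant-strictly monotonic. No such assumption is needed.

\begin{proposition}
  \label{pr:converse}
  If the sequence of generalized top-$k$ norms is strictly increasingly graded,
  then the source norm is orthant-strictly monotonic.
\end{proposition}

\begin{proof}
  $\bullet$ We first establish~\eqref{eq:shorter}, which is vacuous for $x=0$.
  Let $x\ne0$, let $w$ be any coordinate projection of~$x$ of largest norm, and
  put $J=\supp(w)$. Then $\emptyset\ne J\subset\supp(x)$ and $w=x_J$, so that
  $\tn{x}{|J|}=\tn{x}{d}$. The assumption gives $\ell_0(x)\le|J|$, hence $w=x$.
  Every other coordinate projection of~$x$ is therefore strictly shorter
  than~$x$.
  \medskip

  \noindent$\bullet$ Now let $|u|<|x|$ and $u\circ x\ge0$. We pass from $x$
  to~$u$ by changing, one at a time, the components in which they differ. Each
  step multiplies a nonzero component $v_i$ of the current vector~$v$ by some
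  $t$ with $0\le t<1$. With $K=\ic{1,d}\setminus\{i\}$, the new vector is
  $tv+(1-t)v_K$, and \eqref{eq:shorter} gives
  \[
    \norm{tv+(1-t)v_K}\le t\norm{v}+(1-t)\norm{v_K}<\norm{v} .
  \]
  There is at least one step, so $\norm{u}<\norm{x}$.
\end{proof}

The second step is the strict form of a classical criterion: a norm is
orthant-monotonic if erasing one component never increases it
\cite[Proposition~2.4]{MS}. In \cite[Proposition~6]{CDL}, the strict form is
obtained with pairs of dual vectors.

\subsection{Generalized $k$-support norms are decreasingly graded}
\label{ss:support}

We turn to \cite[Proposition~20]{CDL}, again dropping orthant-monotonicity from
the first item. For the related coordinate-$k$ norms, such an unconditional
statement is already known \cite[Proposition~3.5]{CDL-Capra}. Both papers first
describe the unit balls as closed convex hulls; we work directly
from~\eqref{eq:support}.

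\begin{proposition}
  \label{pr:support}
  \quad
  \begin{enumerate}
  \item For every source norm, the sequence of generalized $k$-support norms is
    decreasingly graded.
  \item If the source norm is orthant-monotonic and $(\RR^d,\dnorm{\cdot})$ is
    strictly convex, the sequence is strictly decreasingly graded, and its last
    term is~$\dnorm{\cdot}$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  $\bullet$ Let $L=\supp(y)$ satisfy $|L|\le k$. If $\tn{x}{k}\le1$, then
  $\tn{x_L}{d}=\max_{K\subset L}\norm{x_K}\le1$, so that
  $\scal{x}{y}=\scal{x_L}{y}\le\sn{y}{d}$. Hence $\sn{y}{k}\le\sn{y}{d}$, and
  equality holds because the sequence is nonincreasing.
  \medskip

  \noindent$\bullet$ Under the assumptions of the second item,
  Definition~\ref{de:orthant} gives $\norm{u_K}\le\norm{u}$ for all $u$ and~$K$.
  Thus $\tn{\cdot}{d}=\norm{\cdot}$ and $\sn{\cdot}{d}=\dnorm{\cdot}$. By
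  homogeneity, it remains to show that $\sn{y}{k}=\dnorm{y}=1$ implies
  $\ell_0(y)\le k$.

  Choose $x$ with $\norm{x}=\scal{x}{y}=1$. Since
  $1=\scal{x}{y}\le\tn{x}{k}\,\sn{y}{k}=\tn{x}{k}$, some $K$ with $|K|\le k$
  satisfies $\norm{x_K}\ge1$. By the Hahn--Banach theorem, there is $z$ with
  $\dnorm{z}=1$ and $\scal{x_K}{z}=\norm{x_K}$. Then
  \[
    \scal{x}{z_K}=\scal{x_K}{z}\ge1
    \quad\text{and}\quad
    \scal{u}{z_K}=\scal{u_K}{z}\le\norm{u_K}\le\norm{u},\ \forall u\in\RR^d .
  \]
  So $y$ and $z_K$ both lie in the dual unit ball, and their midpoint~$m$ lies on
  the dual unit sphere, because $\dnorm{m}\ge\scal{x}{m}\ge1$. Strict convexity
  forces $y=z_K$, hence $\ell_0(y)\le k$.
\end{proof}

Vectors of the form~$z_K$, with $K$ optimal in~\eqref{eq:top}, are also the ones
used in \cite[Proposition~3.2]{CDDP} to describe the exposed faces of
$k$-support balls.

\subsection{Level sets of the $\ell_0$ pseudonorm through a difference of norms}
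\label{ss:DC}

For an orthant-strictly monotonic source norm, \eqref{eq:shorter} gives
$\tn{\cdot}{d}=\norm{\cdot}$. Proposition~\ref{pr:main} then yields, for all
$x\in\RR^d$ and $k\in\ic{0,d}$,
\[
  \ell_0(x)\le k\iff\norm{x}-\tn{x}{k}=0\iff\norm{x}-\tn{x}{k}\le0 ,
\]
and therefore $\ell_0(x)=\min\{k\in\ic{0,d} : \tn{x}{k}=\norm{x}\}$. Likewise,
under the assumptions of the second item of Proposition~\ref{pr:support}, we have
for all $y\in\RR^d$ and $k\in\ic{1,d}$
\[
  \ell_0(y)\le k\iff\sn{y}{k}-\dnorm{y}=0\iff\sn{y}{k}-\dnorm{y}\le0 .
\]
These are the representations of sparsity constraints obtained in~\cite{CDL}.

\section{Conclusion}

The theorem of Chancelier and De Lara rests on two facts about the coordinate
projections of a vector~$x$. All of them can be formed with at most $\ell_0(x)$
indices, which makes the top-$k$ sequence graded for any source norm. For an
orthant-strictly monotonic norm, $x$ is the unique longest among them, which
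makes the sequence strictly graded. Table~\ref{tab:results} sets the resulting
assumptions beside those of~\cite{CDL}.

\begin{table}[htbp]
  \centering
  \begin{tabular}{||l|l||c|c||}
    \hline\hline
    sequence & property & assumption in~\cite{CDL} & assumption here\\
    \hline\hline
    top-$k$ & graded & OM & none\\
    \hline
    top-$k$ & strictly graded & OSM & OSM (also necessary)\\
    \hline
    $k$-support & graded & OM & none\\
    \hline
    $k$-support & strictly graded & OM and SC & OM and SC\\
    \hline\hline
  \end{tabular}
  \caption{Summary. OM and OSM mean that the source norm is orthant-monotonic
    and orthant-strictly monotonic, respectively; SC means that
    $(\RR^d,\dnorm{\cdot})$ is strictly convex.}
  \label{tab:results}
\end{table}

\end{document}
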